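# The Exponent of Low-Rank Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation clustering partitions a set of objects according to signed pairwise scores. Veldt, Wirth, and Gleich showed that $O(n^{d^2})$ time suffices when the scores form a positive semidefinite matrix of rank $d$. We determine exactly when the quadratic exponent can be avoided: it can be lowered to $o(d^2)$ if and only if, for every fixed $h$, cliques of size $k$ in $h$-uniform hypergraphs can be detected in time $N^{o(k)}$. The lower bound encodes a hyperclique of size $k$ in rank $O(\sqrt k)$. It also proves W[1]-hardness and applies to approximation schemes. The converse holds for inputs of any bit length and rests on a short, locally decodable encoding of the vertices of the signing zonotope.

## 1 Introduction

In correlation clustering, each pair of objects has a score that is positive if the two are alike and negative if they are not. The task is to find a partition, into any number of clusters, that keeps the largest total score inside clusters. The problem is NP-hard, but Veldt, Wirth, and Gleich [16] solve it in $O(n^{d^2})$ time for positive semidefinite matrices of rank $d$, a case they call PSD-CC. This bound is impractical even for small $d$, so they turn to a sampling heuristic, ZonoCC.

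With only two clusters, an exponent linear in $d$ is enough. It is therefore natural to ask whether $d^2$ belongs to the problem or only to the algorithm. The customary answer would be a lower bound under the Exponential Time Hypothesis, but refutations of that hypothesis were announced in 2026 (see [3, 4]). We instead identify an assumption that is both sufficient and *necessary* for a quadratic lower bound.

**Our Contributions:** We prove that the optimal exponent of PSD-CC is either $\Theta(d^2)$ or $o(d^2)$. The second case holds exactly when hyperclique detection has a sublinear exponent at every uniformity. Both directions are unconditional reductions. We also show that PSD-CC is W[1]-hard in the rank, and that a $(1-\varepsilon)$-approximation in time $(n/\varepsilon)^{o(d^2)}$ would already give an exact algorithm with exponent $o(d^2)$.

## 2 Problem Statement

The input consists of vectors $v_1,\dots,v_n\in\mathbb Z^d$ with $L$-bit entries, and the scores are $A_{ij}=\langle v_i,v_j\rangle$. By Theorem 1 of [16], PSD-CC amounts to maximizing
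$$\sum_{C}\Big\|\sum_{i\in C}v_i\Big\|^2 \tag{1}$$
over all clusterings, and some optimum has at most $d+1$ clusters.

Algorithms may be randomized with bounded error. Let $\alpha(d)$ be the infimum of all $a$ such that an optimal clustering can be found in time $n^a\operatorname{poly}(L)$, with $d$ treated as a constant. The function $\alpha$ is nondecreasing, and $\alpha(d)\le d^2$ by [16].

In *$(k,h)$-Hyperclique* we are given an $h$-uniform hypergraph with $k$ parts of $N$ vertices each. We must decide whether one vertex can be chosen from each part so that every $h$ chosen vertices form an edge. Equivalently, we must satisfy a conjunction of constraints on $k$ variables with $N$ values each, where each constraint involves at most $h$ variables. Let $\gamma_h(k)$ be the infimum of all $a$ for which this takes time $O(N^a)$, and put
$$\gamma_h=\liminf_{k\to\infty}\gamma_h(k)/k .$$
It is not known that $\gamma_h=0$ for any $h\ge2$.

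## 3 Theoretical Results

**Theorem 1.** *The following are equivalent.*

- (a) $\liminf_{d\to\infty}\alpha(d)/d^2=0$.
- (b) $\alpha(d)=o(d^2)$.
- (c) *Given $\varepsilon>0$, a clustering within a factor $1-\varepsilon$ of the maximum of (1) can be found in time $(n/\varepsilon)^{o(d^2)}\operatorname{poly}(L)$.*
- (d) $\gamma_h=0$ *for every* $h\ge2$.

*Moreover, $\alpha(d)\ge\big(\gamma_h/(9h^3)-o(1)\big)d^2$ for every fixed $h\ge 2$.*

Statement (b) trivially implies (a) and (c). In this section we show that each of these implies (d). Section 4 shows that (d) implies (b).

### 3.1 Lists and Rewards

We first make PSD-CC easier to program. The *list problem* has $p$ named clusters and $n\ge1$ items. Item $i$ has a vector $w_i\in\mathbb Z^m$, a nonempty list $\mathcal L_i\subseteq[p]$, and an integer reward $t_{ia}$ for each $a\in\mathcal L_i$. We choose $\chi(i)\in\mathcal L_i$ to maximize
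$$G(\chi)=\sum_{a=1}^p\Big\|\sum_{\chi(i)=a}w_i\Big\|^2+\sum_i t_{i,\chi(i)} .$$

**Lemma 2.** *The list problem reduces in polynomial time to PSD-CC on $n+p$ vectors in dimension $p+1+m$. The new entries are polynomially bounded in $n$, $p$, $m$ and the old entries.*

*Proof.* Put $B=(\sum_i\|w_i\|_1)^2+\sum_{i,a}|t_{ia}|$, $R=2B+2$, and $\kappa=p+1$. Define $\tau_i\in\mathbb Z^\kappa$ as follows. For $a\le p$, let $\tau_{ia}=R+t_{ia}$ if $a\in\mathcal L_i$, and $\tau_{ia}=0$ otherwise. The last coordinate makes the coordinates sum to zero. Let $Q=\sum_i\|\tau_i\|_1\ge B+2$.

For $a\le p$ put $u_a=\kappa e_a-\mathbf 1$. Then $\langle u_a,u_b\rangle=-\kappa$ for $a\ne b$, and $\langle u_a,\tau_i\rangle=\kappa\tau_{ia}$. The instance consists of the *anchors* $(2\kappa Q^2u_a,\,0)$ and the items $(\tau_i,\,2\kappa Qw_i)$.

Subtract the squared norms of the anchors from (1) and divide by $4\kappa^2Q^2$. What remains is
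$$-2\kappa Q^2\,\#\{\text{pairs of anchors together}\}+\sum_{i\text{ with anchor }a}\tau_{ia}+\sum_C\Big\|\sum_{i\in C}w_i\Big\|^2+\eta,$$
where $\eta\in[0,1)$ accounts for the products $\langle\tau_i,\tau_j\rangle$. There are three cases.

- If the anchors are apart and each item is with an anchor on its list, the value is $nR+G(\chi)+\eta\ge nR-B>0$.
- If the anchors are apart but some item is placed otherwise, the value is below $(n-1)R+B+1<nR-B$.
- If two anchors are together, the value is below $-2\kappa Q^2+Q+B+1<0$.

An optimal clustering thus falls in the first case. Since $G$ is an integer, it maximizes $G$. ∎

### 3.2 Constraints as Sums of Maxima

A short vector that chooses among several clusters contributes, to first order, a maximum of affine functions of their sums. Such terms can be added but not subtracted. They nevertheless express every constraint. Write $D=\{0,\dots,N-1\}$.

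**Lemma 3.** *Fix $s$. Every $f:D^s\to\mathbb Z$ is a sum of integer functions of single variables and $O(N^s)$ terms of the form*
$$\max\big(0,\ \max_{j\in J}(\beta_jy_j+\delta_j)\big),\qquad J\subseteq[s],\quad \beta_j,\delta_j\in\mathbb Z. \tag{2}$$
*The representation is computable in polynomial time, and its numbers have absolute value at most $N^{O_s(1)}\|f\|_\infty$.*

*Proof.* We use induction on $s$, the case $s=1$ being trivial. The functions
$$b_\theta(y)=\max(0,\,y_1-\theta_1+1)\prod_{j\ge2}\mathbf 1[y_j\le\theta_j],\qquad\theta\in D^s,$$
form a tensor product of unitriangular bases. So $f$ is an integer combination of them, with finite differences of $f$ as coefficients.

Let $\ell_1=y_1-\theta_1+1$, and let $\ell_j=N(2y_j-2\theta_j-1)$ for $j\ge2$. For $j\ge2$, we have $\ell_j<0$ if $y_j\le\theta_j$, and $\ell_j\ge N\ge\ell_1$ otherwise. Hence
$$b_\theta=\max(0,\ell_1,\dots,\ell_s)-\max(0,\ell_2,\dots,\ell_s).$$
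Replacing $\ell_2$ by $-\ell_2$ on the right gives a function $b'_\theta$ in which $\mathbf 1[y_2\le\theta_2]$ is complemented. Thus $b_\theta+b'_\theta$ does not depend on $y_2$.

Both $b_\theta$ and $-b_\theta$ therefore have the form (2), up to functions that omit $y_1$ or $y_2$. Positive multiples can be absorbed into (2). So $f$ is a sum of at most $N^s$ such terms and two functions of $s-1$ variables, to which the induction hypothesis applies. ∎

### 3.3 The Lower Bound

**Theorem 4.** *Fix $h\ge2$. Then $(r^2,h)$-Hyperclique reduces deterministically, in time $(rN)^{O_h(1)}$, to PSD-CC with $d=3hr+2$ and $n=O_h(r^{2h}N^h)$. All entries have absolute value at most $(rN)^{O_h(1)}$.*

*Proof.* We store the variables in the coordinates of the cluster sums and then use short vectors to test them.

**Step 1: Arranging the variables.** Place the $r^2$ variables, with values in $D$, in an $r\times r$ square. Put $h$ copies of this square along the diagonal of an $hr\times hr$ array. A position $(a,c)$ inside one of the copies is a *cell*, and $y_{ac}$ denotes its value.

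Require each variable to have the same value in copy $1$ and copy $j$, for $j=2,\dots,h$. For each set of $h$ parts, taken in a fixed order, impose the edge constraint, reading the $j$th part from copy $j$. Let $F(y)$ be minus the number of violated constraints. A hyperclique exists exactly when $\max F=0$.

By Lemma 3, $F$ is a sum of functions $\phi_{ac}(y_{ac})$ and $O_h(r^{2h}N^h)$ terms
$$\max(0,\ \beta_1y_{a_1c_1}+\delta_1,\ \dots,\ \beta_sy_{a_sc_s}+\delta_s). \tag{3}$$
The cells in any one term lie in distinct copies.

**Step 2: Building a list instance.** Take two clusters $a,\bar a$ for each row $a$, and one further cluster $*$. Vectors lie in $\mathbb Z^{hr}$, with one coordinate per column.

For each term (3), create a *test* item with vector $\sum_j\beta_je_{c_j}$. It may join $*$ with reward $0$, or $a_j$ with reward $2W\delta_j$. Here
$$W=1+\Big(\sum_{\text{tests }i}\|w_i\|_1\Big)^2+2\max_{a,c}\|\phi_{ac}\|_\infty .$$
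For each cell $(a,c)$ define
$$\psi_{ac}(y)=2W\phi_{ac}(y)-W^2\big(y^2+(N-1-y)^2\big).$$
This function is concave on $D$, since its second differences are at most $8W\|\phi_{ac}\|_\infty-4W^2<0$. Create $N-1$ *selector* items with vector $We_c$. The $u$th may join $\bar a$ with reward $0$, or $a$ with reward $\psi_{ac}(u)-\psi_{ac}(u-1)$.

**Step 3: Evaluating the objective.** For each cell, fix the number $y_{ac}$ of its selectors that join $a$. By concavity, their best total reward is $\psi_{ac}(y_{ac})-\psi_{ac}(0)$. Products between selectors add $W^2(y_{ac}^2+(N-1-y_{ac})^2)$ for this cell. The net contribution is $2W\phi_{ac}(y_{ac})$ plus a constant.

A test placed in $a_j$ gains $2W(\beta_jy_{a_jc_j}+\delta_j)$ from its reward and its products with selectors. Its other columns contribute nothing, because they belong to other copies than row $a_j$. In $*$ it gains zero. Finally, the products between tests total at least $0$ and less than $W$.

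The best value of $G$ for the given $y$ is therefore a constant plus $2WF(y)$, plus an error in $[0,W)$. So the optimum of $G$ tells us whether $\max F=0$. Lemma 2, with $p=2hr+1$ and $m=hr$, completes the proof. ∎

Theorem 4 gives $\gamma_h(r^2)\le h\,\alpha(3hr+2)+O_h(1)$. Taking $r=\lfloor(d-2)/(3h)\rfloor$ proves the inequality in Theorem 1, and hence that (a) implies (d).

On these instances, (1) is an integer of size at most $(rN)^{O_h(1)}$. An approximation with a suitable $1/\varepsilon=(rN)^{O_h(1)}$ is therefore exact, so (c) also implies (d).

The case $h=2$ is a parameterized reduction from Multicolored Clique, after padding the number of parts to a square.

**Corollary 5.** *PSD-CC is W[1]-hard with parameter $d$, even when the entries are written in unary.*

## 4 Algorithms

We now solve PSD-CC using hyperclique detection. An optimal clustering assigns each $v_i$ to the best of $d+1$ linear functions, which suggests taking these functions as variables. There are two obstacles. The cluster of a vector depends on all of the functions, whereas our constraints must have arity independent of $d$. Also, writing down one function may take far more than $d\log n$ bits. Section 4.1 removes the first obstacle and Section 4.2 the second.

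Throughout, $p=d+1$, zero vectors have been deleted, and $n$ is large in terms of $d$. We use the standard fact that $m$ linear forms in a fixed number $\nu$ of variables have $O(m^\nu)$ sign patterns without zeros. These can be listed in time $m^{\nu+O(1)}\operatorname{poly}(L)$.

### 4.1 Local Views of a Signing

Let $\mathcal S\subseteq\{\pm1\}^n$ consist of the zero-free patterns $(\operatorname{sign}\langle x,v_i\rangle)_i$ for $x\in\mathbb R^d$. A *table* $\sigma$ has a column $\sigma_e\in\mathcal S$ for each pair $e\subseteq[p]$. Its row $\sigma^i$ is a tournament on $[p]$: for $a<b$, cluster $a$ beats $b$ if $\sigma^i_{ab}=1$, and otherwise $b$ beats $a$.

Assign $v_i$ to the cluster that beats all others, or to cluster $1$ if there is none. Let $S(\sigma)$ be the $d\times p$ matrix of cluster sums. Every table thus gives a clustering, of value $\|S(\sigma)\|_F^2$.

A table is *extremal* if $\sigma^i_{ab}=\operatorname{sign}\langle x_a-x_b,v_i\rangle$ for some $X=(x_1,\dots,x_p)$. Extremal tables correspond to the vertices of the signing zonotope, and one of them is optimal [13, 16]. Indeed, by Cauchy–Schwarz an optimal sum matrix $S^*$ is the unique sum matrix maximizing $\langle X,S\rangle$ when $X=S^*$. This remains true for a generic $X$ nearby.

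Fix an integer $g\ge2$, and put $q=2g$ and $\lambda=\lfloor n^{1/g}\rfloor+1$. We will take $d$ much larger than $g$.

**Predictions.** For $P\subseteq[n]$, choose a set $\operatorname{Net}(P)\subseteq P$ with the following property: any two members of $\mathcal S$ that agree on $\operatorname{Net}(P)$ differ in at most $|P|/\lambda$ positions of $P$. This requires hitting at most $|\mathcal S|^2$ subsets of $P$, each of density above $1/\lambda$. A fixed greedy rule does so with $O(\lambda\log|\mathcal S|)=n^{1/g+o(1)}$ elements, in time $n^{O(d)}$.

The *prediction* of $s\in\mathcal S$ from $P$ is the lexicographically first member of $\mathcal S$ that agrees with $s$ on $\operatorname{Net}(P)$.

Given a table $\sigma$, we define a set $P_\pi$ for each sequence $\pi$ of pairs, starting from $P_\varnothing=[n]$. Let $\hat\sigma_\pi$ be the table obtained by predicting every column from $P_\pi$. Let $P_{\pi e}$ consist of those $i\in P_\pi$ at which the prediction of column $e$ is wrong. Two facts follow:

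- $|P_\pi|\le n/\lambda^{|\pi|}$, so $P_\pi$ is empty when $|\pi|\geq g$.
- $P_\pi$ depends only on the columns named in $\pi$.

**Views.** The *view* $\sigma|J$ of a set $J\subseteq[p]$ is the partial table consisting of:

- the columns $\sigma_e$ with $e\subseteq J$;
- the rows $\sigma^i$ with $i\in\operatorname{Net}(P_\pi)$, for every sequence $\pi$ of fewer than $g$ pairs from $J$.

By the second fact, the columns in a view determine which rows it contains. A view of $J$ determines a view of each subset of $J$, which we call its *restriction*.

**Lemma 6.** *There are functions $S_T$, computable in time $n^{O(d)}\operatorname{poly}(L)$, such that every table satisfies*
$$S(\sigma)=\sum_{T\subseteq[p],\ |T|=q}S_T(\sigma|T).$$

*Proof.* For a tournament $\xi$, let $f^i_\varnothing(\xi)=v_ie_a^{\mathsf T}$, where $a$ is the cluster selected by $\xi$. Order the pairs. Define $f^i_{\pi e}(\xi)=f^i_\pi(\xi)-f^i_\pi(\hat\sigma^i_\pi)$ if $e$ is the first pair on which $\xi$ and $\hat\sigma^i_\pi$ differ, and $f^i_{\pi e}(\xi)=0$ otherwise. For $i\in P_\pi$ this gives
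$$f^i_\pi(\sigma^i)=f^i_\pi(\hat\sigma^i_\pi)+\sum_{e:\ i\in P_{\pi e}}f^i_{\pi e}(\sigma^i).$$
Expanding repeatedly and summing over $i$, we obtain
$$S(\sigma)=\sum_{|\pi|<g}\ \sum_{i\in P_\pi}f^i_\pi(\hat\sigma^i_\pi).$$
The inner sum depends only on $P_\pi$ and on the tables $\hat\sigma_{\pi'}$ for prefixes $\pi'$ of $\pi$, including $\pi$ itself. These can be computed from $\sigma|T$ for any $q$-set $T$ that contains the pairs of $\pi$. Assign each $\pi$ to one such $T$. ∎

Extremal tables have few views, and we can list a family $\mathcal A_J$ of *candidates* that includes all of them. First choose the columns inside $J$ as a sign pattern of $(x_a)_{a\in J}$, in $O(n^{d|J|})$ ways. This identifies $n^{1/g+o(1)}$ rows. Then, independently, choose those rows as a sign pattern of $(x_a)_{a\in[p]}$, in at most $n^{dp/g+o(1)}$ ways. Keep the result if the rows and columns agree where they meet.

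Restrictions of candidates are candidates, and
$$|\mathcal A_J|\le\Gamma:=n^{3dp/g+1}\qquad\text{whenever }|J|\le2p/g. \tag{4}$$
These families can be listed in time $\Gamma^{O(1)}\operatorname{poly}(L)$. Here and below, the constant in $\Gamma^{O(1)}$ is absolute.

### 4.2 A Locally Decodable Encoding

Writing down all $\binom pq$ views separately would take too many bits. We show that $O_g(\log\Gamma)$ bits suffice, even if each view must be recoverable from a bounded number of pieces. Put $C=q(2gq)^q$, which does not depend on $d$.

**Theorem 7.** *Fix $g$ and $K$, and let $d$ be sufficiently large. For some $N\le\Gamma^{2C/K}$, one can list at most $\Gamma n^{o(1)}$ decoders with the following properties.*

1. *Given a $q$-set $T$ and a string $z\in[N]^K$, a decoder returns a member of $\mathcal A_T$ or fails. It reads at most $2^q$ letters, at positions that do not depend on $z$.*
2. *For every extremal table $\sigma$, some decoder and some string return $\sigma|T$ for all $q$-sets $T$.*

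*Listing the decoders and running one of them each take time $\Gamma^{O(1)}\operatorname{poly}(L)$.*

*Proof.* Let $\Lambda=\log_2\Gamma$ and $m=\lfloor p/(gq)\rfloor$. Take $d$ so large that $m-q\ge p/(2gq)$ and $qK\le p/g$. Fix an extremal table $\sigma$.

We construct sets $\varnothing=H_q\subseteq H_{q-1}\subseteq\dots\subseteq H_0\subseteq[p]$, adding fewer than $m$ elements at each stage. We also construct a positive integer $\rho_T$ for each set $T$ with $1\le|T|\le q$.

**Step 1: Ranking the views.** Suppose that $H_j$ has been chosen, where $j\ge1$. Let $U\subseteq[p]$ be any $m$-set, and list its $j$-subsets $T_1,T_2,\dots$ lexicographically. Let $\mathcal B_s$ consist of the candidates in $\mathcal A_{H_j\cup U}$ whose restrictions to $H_j\cup T_1,\dots,H_j\cup T_s$ are those of $\sigma$. Each $\mathcal B_s$ contains the true view. Also $|\mathcal B_0|\le\Gamma$ by (4), since $|H_j\cup U|\le qm\le p/g$.

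Partition $\mathcal B_{s-1}$ according to the restriction to $H_j\cup T_s$. Sort the classes by decreasing size, breaking ties lexicographically, and let $\rho(U,T_s)$ be the position of the class $\mathcal B_s$. Then $\rho(U,T_s)\le|\mathcal B_{s-1}|/|\mathcal B_s|$, so
$$\sum_s\log_2\rho(U,T_s)\le\Lambda .$$

The average of $\log_2\rho(U,T)$ over all pairs $(U,T)$ is thus at most $\Lambda/\binom mj$. Group these pairs by $U\setminus T$. Some $(m-j)$-set $G_j$ must satisfy
$$\sum_{|T|=j,\ T\cap G_j=\varnothing}\log_2\rho(G_j\cup T,T)\le\frac{\binom pj}{\binom mj}\Lambda\le(2gq)^j\Lambda .$$
Set $H_{j-1}=H_j\cup G_j$. For a $j$-set $T$, put $\rho_T=\rho(G_j\cup T,T)$ if $T$ avoids $G_j$, and $\rho_T=1$ otherwise. After all $q$ stages,
$$|H_0|\le p/g\qquad\text{and}\qquad\sum_T\log_2\rho_T\le C\Lambda. \tag{5}$$

**Step 2: Decoding from subsets.** Let $|T|=j$. We claim that $\sigma|(H_j\cup T)$ can be computed from $\rho_T$, the sets $G_1,\dots,G_q$, and the views $\sigma|(H_{j-1}\cup T')$ for the $(j-1)$-subsets $T'$ of $T$.

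If $T$ meets $G_j$, then $H_j\cup T$ lies inside some $H_{j-1}\cup T'$, and we restrict. Otherwise put $U=G_j\cup T$, so that $T=T_s$ for some $s$. Every earlier $T_{s'}$ misses an element of $T$, so $H_j\cup T_{s'}$ lies inside some $H_{j-1}\cup T'$. We can therefore compute $\mathcal B_{s-1}$ and sort its classes. The number $\rho_T$ selects the correct class, which proves the claim.

Since $H_q$ is empty, the view of a $q$-set $T$ can be recovered recursively from $\sigma|H_0$ and the numbers $\rho_{T'}$ with $\varnothing\ne T'\subseteq T$.

**Step 3: Packing the ranks.** Once $b_T=\lfloor\log_2\rho_T\rfloor$ is known, $b_T$ bits specify $\rho_T$. Call $T$ *long* if $b_T>C\Lambda/K$. By (5) there are fewer than $K$ long sets, so their union $Y$ has at most $qK\le p/g$ elements.

A decoder is specified by the sets $G_j$, the numbers $b_T$, and one candidate in $\mathcal A_{H_0\cup Y}$. By (4), there are at most $\Gamma n^{o(1)}$ choices. The decoder for $\sigma$ uses the candidate $\sigma|(H_0\cup Y)$. By restriction this supplies $\sigma|H_0$, and also $\sigma|(H_{|T|}\cup T)$ for every long $T$. The ranks of long sets are therefore not needed.

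Place the remaining ranks, in a fixed order and without splitting any, into $K$ letters, always using the letter that currently holds the fewest bits. That letter holds at most $C\Lambda/K$ bits beforehand, so no letter ends with more than $2C\Lambda/K$. We may take $N=2^{\lfloor2C\Lambda/K\rfloor}$. The layout depends only on the numbers $b_T$.

Step 2 now decodes each $q$-set from fewer than $2^q$ letters. On an arbitrary string the decoder follows the same procedure, and it fails if a requested class does not exist. ∎

### 4.3 Reduction to Hyperclique

The next lemma combines known techniques for removing weights [1, 2, 15]. We include a proof because our weights may be long.

**Lemma 8.** *Fix $t$, $M$, and $K>2t$. Let $w_1,\dots,w_M$ be explicitly given functions on $[N]^K$, each depending on at most $t$ letters and taking $L$-bit integer values. A maximizer of $\sum_jw_j$ can be found in time $N^{\gamma_{2t}(K)+2t+1}\operatorname{poly}(L)$.*

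*Proof.* We use binary search on the optimum and on the letters. The threshold can be absorbed into $w_1$, and restrictions on letters are carried along as unary constraints. It then suffices to decide whether $\sum_jw_j(z)\ge0$ for some $z$.

Put $\Sigma_s(z)=\sum_j\lfloor w_j(z)/2^s\rfloor$. Then $2\Sigma_{s+1}\le\Sigma_s\le2\Sigma_{s+1}+M$, and $\Sigma_s\le0$ once $2^s>\max_j|w_j|$. Hence $\Sigma_0(z)\ge0$ exactly when $\Sigma_s(z)\in[0,M]$ for some $s=O(L)$. This leaves $O(L)$ equations, each of the form $\sum_jw_j(z)=0$ for new functions $w_j$.

Reduce such an equation modulo a random prime $\mu\le(NL)^{O_K(1)}$. With high probability, none of the $N^K$ strings becomes a false solution. Replace each value by its residue, and guess which of the at most $M$ possible multiples of $\mu$ is their sum.

Write the residues with $\ell$ digits in base $b=\lceil(M\mu)^{1/\ell}\rceil$, and guess the carries in at most $M^\ell$ ways. After constants are absorbed, the equation reads $\sum_j\vec w_j(z)=0$, where $\vec w_j(z)\in\mathbb Z^\ell$ has entries of size $O(b)$. This is equivalent to
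$$\sum_{j,j'}\langle\vec w_j(z),\vec w_{j'}(z)\rangle=0 .$$
Guess values summing to zero for these $M^2$ inner products. There are $O(b^{2M^2})$ guesses, which is $O(\sqrt{NL})$ for a large enough constant $\ell$. Each guess is a conjunction of constraints on at most $2t$ letters, and hence an instance of $(K,2t)$-Hyperclique. Logarithmically many repetitions control the error. ∎

**Theorem 9.** *If $\gamma_h=0$ for $h=2^{2g+2}$, then $\limsup_{d\to\infty}\alpha(d)/d^2=O(1/g)$, with an absolute implied constant.*

*Proof.* Choose $K>h$ with $\gamma_h(K)+h+1\le K/(2C)$. Then take $d$ large enough for Theorem 7.

Fix a decoder, and write $V_T(z)$ for its output on $T$. For each ordered pair of $q$-sets define
$$w_{T,T'}(z)=\big\langle S_T(V_T(z)),\,S_{T'}(V_{T'}(z))\big\rangle,$$
provided that this expression is defined and the two partial tables agree on all shared entries. Otherwise let $w_{T,T'}(z)$ be a penalty large enough to make the total weight negative. Each of these functions depends on at most $2^{q+1}=h/2$ letters, and its values have $O(L+\log n)$ bits.

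Suppose that $z$ incurs no penalty. Every column occurs in some $V_T(z)$, so the outputs define a table $\sigma$ that agrees with all of them. The columns of a candidate determine which rows it contains, so $V_T(z)=\sigma|T$ for every $T$. This table need not be extremal, but Lemma 6 applies to all tables. The total weight is therefore $\|S(\sigma)\|_F^2$, the value of an actual clustering.

Conversely, by Theorem 7, some decoder and string give an optimal extremal table with no penalty. Maximizing the total weight over all decoders and strings thus solves PSD-CC.

We tabulate the weights and apply Lemma 8 for each decoder. Our choice of $K$ gives $N^{\gamma_h(K)+h+1}\le\Gamma$. The total time is $\Gamma^{O(1)}\operatorname{poly}(L)=n^{O(d^2/g)}\operatorname{poly}(L)$. ∎

Letting $g$ grow shows that (d) implies (b), which completes the proof of Theorem 1.

**Corollary 10.** *If $\alpha(d)$ is not $\Theta(d^2)$, then for all $h$ and $\varepsilon>0$, Max-$h$-SAT on $\nu$ variables can be solved in time $2^{\varepsilon\nu}$ times a polynomial in the input length.*

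*Proof.* Statement (a) holds, so $\gamma_{2h}=0$. Split the variables into $K$ blocks, and apply Lemma 8 with $t=h$, $N=2^{\lceil\nu/K\rceil}$, and a suitable large $K$. ∎

## 5 Related Work

The $O(n^{d^2})$ algorithm of Veldt, Wirth, and Gleich [16] builds on the signing zonotope of Onn and Schulman [13]. Its two-cluster counterpart is Euclidean norm maximization over a zonotope. Das et al. [9] and Dewasurendra and Jayawardhana [10] proved that problem W[1]-hard in the dimension. It has an $n^{O(d)}$ algorithm, so those results cannot account for a quadratic exponent.

The closest lower bound is due to Bai, Fomin, and Xu [4]. They show that an exponent $o(kd)$ for Euclidean $k$-means would give a sublinear exponent for Clique. Theorem 4 likewise makes use of every coordinate of many clusters, but it concerns a different objective, with no prescribed number of clusters. It also needs only the weaker assumption that $\gamma_h>0$ for *some* $h$. Theorem 9 shows that this assumption cannot be weakened further, and we know of no earlier converse of this kind for geometric clustering.

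Hypercliques have been used for geometric lower bounds by Chan, He, and Yu [7], and in equivalences for other optimization problems by Bringmann et al. [5]. Exhaustive search for hypercliques was recently beaten [3, 8, 11], but the exponents remain linear in $k$. For example, Bringmann and Gorbachev [6] obtain $\gamma_3<0.961$. As noted in [3, 4], the announced subexponential algorithms for 3-SAT do not by themselves give subexponential Max-$h$-SAT or a sublinear exponent for Clique.

Several of our tools have established sources. The sets $\operatorname{Net}(P)$ are $\varepsilon$-nets in the sense of Haussler and Welzl [12], and their recursive use is modeled on multilevel range searching. The averaging in Theorem 7 is a counting analogue of conditioning on a few random variables, as in Raghavendra and Tan [14]. Ranking classes by size is familiar from heavy-path decompositions. In Lemma 8, the scaling step follows Vassilevska and Williams [15]. The squaring step is due to Abboud, Lewi, and Williams [2], and was applied to hypergraphs by Abboud et al. [1].

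## 6 Conclusions

The exponent $d^2$ for low-rank correlation clustering is optimal up to a constant factor if and only if hyperclique detection needs a linear exponent at some uniformity. Restricting to small integer entries, or accepting inverse-polynomial error, does not change this condition. The lower bound remains conditional, as an unconditional one would imply $\mathrm P\ne\mathrm{NP}$.

We have not determined the leading constant of $\alpha(d)$. It is also open whether ordinary Clique can replace the family of hyperclique problems. By Theorem 1, this is the question of whether $\gamma_2=0$ forces $\gamma_h=0$ for all $h$.
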